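# Model-Robust Safety Is Decided by Grid Bounds for Finite Control Sets and Is Undecidable for an Interval of Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid abstractions give sound lower bounds on the infinite-horizon avoid value function of a control system, but the bounds need not converge to it. A common expectation is that such failures matter only for fragile instances, whose answer changes under small model errors. In this paper, we determine when this is true. We consider piecewise-affine discrete-time systems on a box. Each instance is promised either to be unsafe or to remain safe under every continuous perturbation of a given size, where the controls may depend on the perturbed dynamics. If the control set is finite, or totally disconnected with computable rational nets, then value iteration on one explicit grid decides which case holds. For every compact control set that is not totally disconnected, no algorithm does. With one scalar input, this already happens for a fixed three-state plant. Depending on the obstacle, either half of the box is safe for every model within distance one of the plant, or almost every state of the plant is unsafe, and the two cases cannot be told apart. The proof stores an element of a free group in the homotopy class of a curve of reachable states. We also prove undecidability for a five-state control-affine system in continuous time.

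**Keywords:** Hamilton-Jacobi reachability analysis, formal verification, quasi-decidability

## 1 Introduction

Safety-critical control relies on knowing the states from which failure can be avoided forever. Hamilton-Jacobi (HJ) reachability analysis describes these states by an avoid value function [2]. Tabbara, Badr, and Sibai [1] compute sound bounds on this function, and on its reach-avoid counterpart, by value iteration on a grid. They prove convergence for discounted reach-avoid problems under a contraction condition. Their avoid problem must be solved without discounting, and there they prove soundness only. Are the states that stay unclassified a weakness of the method, or are they beyond every method?

Some loss is inevitable, since piecewise-affine maps can simulate Turing machines [3]. Those simulations keep their memory in the digits of the state, which small errors destroy. The meaningful goal is therefore to decide every instance whose answer survives small changes of the model. This goal has been achieved for several problems without control inputs [4–7].

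In this paper, we show that for control systems its attainability depends on the topology of the control set. For the finite control sets used in the experiments of [1], the grid bound attains it. For an interval of controls, nothing does.

The difference starts from a simple observation. A continuous input can place the state exactly on an unstable equilibrium of a scalar system. By the intermediate value theorem, it can still do so after a small continuous change of the model. An abstraction misses this because it treats discretization error as an adversary that may act discontinuously. We show that safety of this topological kind can encode the word problem for groups. Throughout, robustness means stability of the value function under model error. It does not mean that one controller rejects arbitrary disturbances.

Our contributions are the following:

- For finite control sets, we show that the avoid lower bound of [1] is, up to a known constant, the exact value function of a nearby Lipschitz model at the cell centers (Theorem 1).
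- We construct a three-state, single-input, piecewise-affine plant for which safety is undecidable on a family of instances that are all robust (Theorem 2). Hence, no sound method of computing lower bounds is complete for robustly safe instances (Corollary 2).
- For compact control sets with computable rational nets, we prove that robust instances are decidable if and only if the control set is totally disconnected (Theorem 3).
- We extend the undecidability result to the continuous-time HJ avoid value function (Theorem 4).

## 2 Related Work

Earlier results either decide robust instances of a dynamical problem or use topology to prove hardness of a static one. The closest are those of Neumann [7] and of Franek and Krčál [13].

### 2.1 Symbolic control synthesis

Liu [8] and Li and Liu [9] prove that abstraction-based synthesis succeeds whenever a specification can be enforced against all sufficiently small disturbances. That assumption is stronger than ours, because a disturbance may depend discontinuously on the control. Theorem 1 shows that, for finite control sets, continuous model errors already reproduce the abstraction's adversary. Theorem 2 shows that, in general, disturbances cannot be replaced by continuous model errors in any completeness theorem.

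### 2.2 Robustness and decidability

Fränzle [4], Asarin and Bouajjani [5], and Ratschan [6] obtain terminating verification procedures under robustness assumptions. Recent work treats robust safety of differential equations [10] and the complexity of robust reachability [11]. Neumann [7] decides whether a point escapes a closed set under a continuous map, on every instance that is stable under continuous perturbations. Our positive result is a counterpart with controls and, like his, realizes approximate trajectories by perturbing the map. Our negative result holds even at a single computable initial state.

Graça and Zhong [12] obtain non-computability that persists under perturbation by storing machine configurations in an unbounded state space. Our state space is a fixed box, and our perturbations have a fixed size.

### 2.3 Topological methods

Franek and Krčál [13] prove that it is undecidable whether all perturbations of a given size of a system of piecewise-linear equations have a solution. We take from them the idea of deriving robust existence from an undecidable homotopy obstruction. In their setting, solvability of the given system remains decidable. Accordingly, the resulting impossibility of quasi-decision procedures [14] needs an extra restriction, such as oracle-only access to the functions. In our setting, the plant is given explicitly, every instance is robust, and the answer for that plant is undecidable.

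Proving by connectedness that some trajectory stays in a set goes back to Ważewski (see [15]). We also use Mihailova's subgroup [16], Birman's point-pushing maps (see [17]), and the idea of realizing a product of free groups by surface homeomorphisms, as in Stillwell [18].

## 3 Preliminaries

All norms and distances are taken in the infinity norm. Let $\mathcal X\subset\mathbb R^n$ be a box and $\mathcal U\subset\mathbb R^m$ a nonempty compact set. Boxes have rational corners and nonempty interior. A *model* is a continuous map $g:\mathcal X\times\mathcal U\to\mathcal X$, with dynamics $x_{t+1}=g(x_t,u_t)$. A Lipschitz *failure function* $l$ defines the failure set $\{l\le0\}$ and the avoid value function

$$V_g(x_0):=\sup_{u_0,u_1,\ldots\in\mathcal U}\ \inf_{t\ge0}\ l(x_t).$$

A map is *PWA* if it is continuous and piecewise affine, with finitely many rational polyhedral pieces and rational coefficients. For $b\ge0$, the map $\operatorname{clip}_b$ truncates each coordinate to $[-b,b]$.

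An *instance* consists of $\mathcal X$, a PWA model $f$, a PWA failure function $l$, a box $\mathcal X_0\subseteq\mathcal X$, and a rational $\theta>0$. It is

- *robustly safe* if $V_g\ge\theta$ on $\mathcal X_0$ for every model $g$ with $\|g-f\|\le\theta$;
- *unsafe* if $V_f(x)<0$ for some $x\in\mathcal X_0$.

The problem $\mathrm{RS}(\mathcal U)$ is to decide which case holds, given that one does.

Unsafe instances are automatically robust. If $V_f(x)<c<0$, then compactness of $\mathcal U^{\mathbb N}$ gives a time by which every trajectory from $x$ has met $\{l<c\}$. This persists under small changes of $f$, $l$, and $x$. Thus, any *quasi-decision procedure*, meaning one that never errs and halts on all instances with a stable answer, would solve $\mathrm{RS}(\mathcal U)$.

We say that $\mathcal U$ has *computable rational nets* if, given a rational $\mu>0$, one can compute a finite set $A\subseteq\mathcal U\cap\mathbb Q^m$ whose open $\mu$-balls cover $\mathcal U$.

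Finally, let $\mathbb F$ be the free group on $a,b$. By the Novikov–Boone theorem and the two-generator embedding theorem [19, Ch. IV], there is a finitely presented group $G=\langle a,b\mid r_1,\ldots,r_d\rangle$ with undecidable word problem. We fix such a group. Mihailova's subgroup is

$$M:=\{(v,v')\in\mathbb F\times\mathbb F:\ v=v'\text{ in }G\}.$$

It is generated by $(a,a)$, $(b,b)$, and the pairs $(r_j,1)$. Indeed, these generate the diagonal and all conjugates of the relators in the first factor. Let $h_1,\ldots,h_K$ list these generators and their inverses.

## 4 Discrete Abstractions and Their Tightness

We recall the avoid lower bound of [1, Section 8]. Let $L_f$ and $L_u$ be Lipschitz constants of $f$ in $x$ and in $u$, and let $L_l$ be one of $l$. Tile $\mathcal X$ by closed cubes $s$ of radius $\varepsilon$ with centers $x_c(s)$, and fix a nonempty finite set $A\subseteq\mathcal U$. For $a\in A$, let $\Delta(s,a)$ be the set of cells that meet the closed ball of radius $L_f\varepsilon$ about $f(x_c(s),a)$. Put $\underline l(s):=l(x_c(s))-L_l\varepsilon$ and

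$$\underline V^{(0)}:=\underline l,\qquad \underline V^{(k+1)}(s):=\min\Big\{\underline l(s),\ \max_{a\in A}\min_{s'\in\Delta(s,a)}\underline V^{(k)}(s')\Big\}.$$

The iterates are non-increasing and reach a fixed point $\underline V$, which satisfies $\underline V(s)\le V_f(x)$ for all $x\in s$ [1, Section 8]. Next, we show that this bound is attained by a nearby model.

**Theorem 1.** *Let $\mathcal U=A$ be finite. There is a model $g$ with $\|g-f\|\le(L_f+1)\varepsilon$ that is $(2L_f+1)$-Lipschitz in $x$, equals $f$ on all cell boundaries, and satisfies*

$$V_g(x_c(s))=\underline V(s)+L_l\varepsilon\quad\text{for every cell }s.$$

*Proof.* We select one worst successor for each cell and action, and then build these choices into the dynamics.

*Step 1: Worst successors.* Let $k(s)$ be the first $k$ with $\underline V^{(k)}(s)=\underline V(s)$. Call $(\underline V(s),k(s))$ the rank of $s$, and order ranks lexicographically. Let $\nu(s,a)$ be a cell of least rank in $\Delta(s,a)$.

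Suppose that $k=k(s)\ge1$. Then $\underline V(s)<\underline l(s)$, so for every $a$ there is $s'\in\Delta(s,a)$ with

$$\underline V(s')\le\underline V^{(k-1)}(s')\le\underline V(s).$$

If both inequalities are equalities, then $k(s')<k$. Hence, $\nu(s,a)$ has smaller rank than $s$. Every path $s_{t+1}=\nu(s_t,a_t)$ therefore reaches a cell with $k(s_t)=0$, and at the first such cell $\underline l(s_t)=\underline V(s_t)\le\underline V(s_0)$.

Conversely, actions that attain the maximum in the fixed-point equation keep $\underline l(s_t)\ge\underline V(s_t)\ge\underline V(s_0)$ for all $t$. So the best achievable value of $\inf_t\underline l(s_t)$ along these paths is $\underline V(s_0)$.

*Step 2: The model.* Let $\Pi$ be the coordinatewise projection onto $\mathcal X$. For $x\in s$, define

$$g(x,a):=\Pi\Big(f(x,a)+\Big(1-\frac{\|x-x_c(s)\|}{\varepsilon}\Big)\big(x_c(\nu(s,a))-f(x_c(s),a)\big)\Big).$$

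The last factor has norm at most $(L_f+1)\varepsilon$, and the added term vanishes on cell boundaries. That term is thus continuous and $(L_f+1)$-Lipschitz on $\mathcal X$. Since $\Pi$ is non-expansive, $g$ has the stated bounds. Finally, $g(x_c(s),a)=x_c(\nu(s,a))$, so Step 1 gives its value at the centers. ∎

In particular, simulations and the Lipschitz bound $2L_f+1$ cannot justify a better lower bound than fine grids provide.

**Corollary 1.** *Let $\mathcal U=A$ be finite. Suppose that $V_g\ge c$ on $\mathcal X_0$ for every $(2L_f+1)$-Lipschitz model $g$ that agrees with $f$ at a given finite set of rational states. Then there are grids with arbitrarily small $\varepsilon$ on which $\underline V(s)\ge c-L_l\varepsilon$ for all cells $s\subseteq\mathcal X_0$.*

*Proof.* Choose a grid that tiles $\mathcal X_0$ and has the given states among its vertices, and apply Theorem 1. ∎

## 5 Curves as Robust Memory

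A point in a box can hold only finitely many bits under errors of a fixed size. We now show that a curve can hold arbitrarily many.

In the plane, fix two *anchors* $e_\pm:=(\pm20,0)$ and the set $P$ of four *punctures* $(\pm20,\pm10)$. Let $\Sigma$ be the segment joining the anchors, parametrized by $\sigma(\lambda):=(40\lambda-20,0)$ for $\lambda\in[0,1]$. Put

$$Q:=[-40,40]^2,\qquad C:=[-21,21]\times[-1,1].$$

The *buffers* are the six closed squares of radius $2$ about the anchors and punctures, together with the set $\{\|y\|\ge38\}$.

A path $c:[0,1]\to\mathbb R^2\setminus P$ is *anchored* if $\|c(0)-e_-\|\le1$ and $\|c(1)-e_+\|\le1$. It is *admissible* if it also lies in $Q$ and keeps distance at least $1$ from $P$. Joining both ends to the origin inside $C$ gives a class

$$[c]\in\pi_1(\mathbb R^2\setminus P,0)=\mathbb F*\overline{\mathbb F},$$

which is invariant under homotopies through anchored paths. Here, $\overline{\mathbb F}$ is a second copy of $\mathbb F$. The free generators are the counterclockwise boundaries of the squares of radius $10$ about the punctures, joined to the origin along $\Sigma$. The left two are $a,b$, and the right two are $\bar a,\bar b$. Anchored paths inside $C$ have class $1$.

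The group $\mathbb F\times\mathbb F$ acts on classes by $(v,v')\cdot\omega:=v\,\omega\,\overline{v'}^{\,-1}$. By the normal form in a free product,

$$h\cdot1=h'\cdot1\quad\Longrightarrow\quad h=h'.\tag{1}$$

**Lemma 1.** *There is a homomorphism $\rho$ from $\mathbb F\times\mathbb F$ to the group of PWA homeomorphisms of the plane such that every $\rho(h)$ fixes the buffers pointwise and $[\rho(h)\circ c]=h\cdot[c]$ for every anchored path $c$.*

*Proof.* Fix a puncture $p$, and let $e$ be the anchor on its side. Let $q_0=e,q_1,\ldots,q_{80}=e$ be the integer points on the boundary of the square of radius $10$ about $p$, in clockwise order. Define

$$\beta(y):=\min\{1,\max\{0,(5-\|y\|)/2\}\},\qquad X_j(y):=\beta(y-q_j)(q_{j+1}-q_j).$$

Each $X_j$ is $1/2$-Lipschitz, so $\mathrm{id}+\lambda X_j$ is a homeomorphism for every $\lambda\in[0,1]$. It translates the square of radius $2$ about $q_j$ by $\lambda(q_{j+1}-q_j)$, and it fixes all points at distance at least $5$ from $q_j$. Let

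$$\pi_p:=(\mathrm{id}+X_{79})\circ\cdots\circ(\mathrm{id}+X_0).$$

This map returns the buffer of $e$ to its original position. It also fixes the other buffers, which are at distance at least $8$ from all $q_j$.

The construction gives an isotopy from the identity to $\pi_p$ that fixes $P$ and the other anchor and carries $e$ once clockwise around $p$. Apply it to a path $c$ from $e_-$ to $e_+$. If $p$ is the left puncture with generator $a$, we get $[c]=a^{-1}[\pi_p\circ c]$. If $p$ is the right puncture with generator $\bar a$, we get $[\pi_p\circ c]=[c]\bar a^{-1}$. The same holds for $b$. These formulas extend to all anchored paths, which can be joined to the anchors inside the buffers.

The left maps are supported in $\{y_1\le-5\}$ and the right maps in $\{y_1\ge5\}$, so left and right maps commute. The four maps $\pi_p$ therefore define the required homomorphism. ∎

To remove errors after each step, let $b_q(y):=\max\{0,2-\|y-q\|\}$ and define the PWA map

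$$\kappa(y):=\operatorname{clip}_{38}(y)+\sum_{p\in P}\operatorname{clip}_{b_p(y)}(y-p)-\sum_{e\in\{e_-,e_+\}}\operatorname{clip}_{b_e(y)}(y-e).$$

**Lemma 2.** *The map $\kappa$ commutes with every $\rho(h)$, and $\kappa(\Sigma)\subseteq\Sigma$. If $c$ is admissible and $c':[0,1]\to Q$ is continuous with $\|c'-\rho(h)\circ\kappa\circ c\|\le1$, then $c'$ is admissible and $[c']=h\cdot[c]$.*

*Proof.* In the buffer of an anchor, $\kappa$ moves each coordinate toward the anchor, and it sends all points within distance $1$ to the anchor. This gives $\kappa(\Sigma)\subseteq\Sigma$. In the buffer of a puncture $p$, it moves each coordinate away from $p$ by at most $2-\|y-p\|$, and $\|\kappa(y)-p\|=2$ whenever $1\le\|y-p\|\le2$.

Thus, $\kappa$ maps each buffer into itself and is the identity elsewhere. Since $\rho(h)$ is a bijection that fixes the buffers pointwise, the two maps commute.

If $c$ is admissible, then $\kappa\circ c$ runs exactly from $e_-$ to $e_+$ and keeps distance at least $2$ from $P$. The straight-line homotopy shows that its class is $[c]$. By Lemma 1, $\rho(h)\circ\kappa\circ c$ has the same endpoints, also keeps distance at least $2$ from $P$, and has class $h\cdot[c]$. The straight-line homotopy from it to $c'$ consists of admissible paths. ∎

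## 6 Undecidability for an Interval of Controls

We now add a third coordinate, which selects the map applied to the plane. The input produces a connected family of trajectories. At each time, either the whole family receives the same instruction, or some member falls between instructions and regains control. This prevents a perturbation from treating the members separately.

**Theorem 2.** *Let $\mathcal U=[-1,1]$. There are a box $\mathcal X\subset\mathbb R^3$, a box $\mathcal X_0\subset\mathcal X$ of half its volume, PWA models $f_v$, and PWA failure functions $l_w:\mathcal X\to[-1,1]$, computable from $v,w\in\mathbb F$, such that the following hold for $f=f_v$ and $l=l_w$.*

1. *If $v\ne w$ in $G$, then $V_g=1$ on $\mathcal X_0$ for every model $g$ with $\|g-f\|\le1$.*
2. *If $v=w$ in $G$, then $V_f=-1$ on a subset of $\mathcal X$ of full measure. This subset does not depend on $v,w$ and contains a computable point of $\mathcal X_0$.*

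*Consequently, $\mathrm{RS}([-1,1])$ is undecidable. This remains true with $\theta=1$ and either a fixed plant ($v=1$) or a fixed failure function whose failure set is a box ($w=1$).*

*Proof.* We define the plant and the failure function, and then prove the two claims.

*Step 1: The plant.* Let $D:=12(K+1)$, $\mathcal X:=[0,D]\times Q$, and $\mathcal X_0:=[D/2,D]\times Q$. Write states as $(z,y)$. For $i=0,\ldots,K$, put

$$I_i:=[6i+2,6i+3],\qquad J_i:=[6i+1,6i+4],$$

and define

$$T(z):=D\operatorname{dist}(z,2\mathbb Z),\qquad \psi_i(z):=\max\{0,1-\operatorname{dist}(z,J_i)\},$$

$$\chi(z):=\min\{1,\operatorname{dist}(z,I_1\cup\cdots\cup I_K)\},\qquad \Gamma:=\rho(v,1)\circ\kappa\circ\sigma,$$

$$\phi(z,y):=e_-+\sum_{i=1}^K\operatorname{clip}_{80\psi_i(z)}\big(\rho(h_i)\kappa(y)-e_-\big).$$

The plant $f_v$ is

$$z^+=T(z),\qquad y^+=\phi(z,y)+\operatorname{clip}_{80\min\{\chi(z),\,1+u\}}\big(\Gamma(\max\{u,0\})-\phi(z,y)\big).$$

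The functions $\psi_i$ have disjoint supports, and each truncation interpolates coordinatewise between two points of $Q$. Hence, $f_v$ is a PWA model. Since $Q$ has diameter $80$, the plant has two properties.

- **(I)** If $z\in J_i$ with $i\ge1$ and $u=-1$, then $y^+=\rho(h_i)\kappa(y)$. If $z\in I_i$, this holds for every $u$.
- **(L)** If $z\notin J_1\cup\cdots\cup J_K$ and $u\in[0,1]$, then $y^+=\Gamma(u)$. If $z\in I_0$, then $\phi=e_-=\Gamma(0)$, so $y^+\in\rho(v,1)\Sigma$ for every $u$.

*Step 2: The failure function.* Define

$$l_w(z,y):=\min\big\{1,\ 2\operatorname{dist}\big((z,\rho(w,1)^{-1}y),\ I_0\times\Sigma\big)-1\big\}.$$

It equals $-1$ on $I_0\times\rho(w,1)\Sigma$ and equals $1$ outside $J_0\times\rho(w,1)C$. For $w=1$, its failure set is a box.

*Step 3: Robust safety when $v\ne w$ in $G$.* Fix a model $g$ with $\|g-f\|\le1$. Call a state *free* if $l_w=1$ there and $z\notin J_1\cup\cdots\cup J_K$. All states of $\mathcal X_0$ are free. We show that every free state starts a $g$-trajectory along which $l_w=1$ and which either continues forever or reaches a free state after at least one step. Concatenating such trajectories proves the first claim.

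From a free state, apply $u_0=\lambda\in[0,1]$, followed by $u_t=-1$ for all $t\ge1$. Denote the resulting state by $(z_t(\lambda),c_t(\lambda))$. It depends continuously on $\lambda$. By (L) and Lemma 2, the path $c_1$ is admissible and has class $(v,1)\cdot1$.

Let $N\ge1$ be the first time at which $z_N([0,1])$ is not contained in one of $J_1,\ldots,J_K$. At all earlier times, $l_w=1$ for every $\lambda$. If there is no such $N$, we are done. Otherwise, (I) and Lemma 2 show that $c_N$ is admissible and

$$[c_N]=\big(h\,(v,1)\big)\cdot1\quad\text{for some }h\in M.$$

The set $z_N([0,1])$ is an interval, and the $J_i$ are disjoint closed intervals. So either it contains a point outside $J_0\cup\cdots\cup J_K$, which gives a free state, or it lies in $J_0$.

In the latter case, suppose that $c_N$ lies in $\rho(w,1)C$. Then $\rho(w,1)^{-1}\circ c_N$ is an anchored path in $C$, so Lemma 1 gives $[c_N]=(w,1)\cdot1$. By (1), $(wv^{-1},1)=h\in M$, which contradicts $v\ne w$ in $G$. Hence, some $c_N(\lambda)$ lies outside $\rho(w,1)C$, and the corresponding state is free.

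*Step 4: Failure when $v=w$ in $G$.* The map $T$ sends each of the $D$ intervals $[j,j+1]$ affinely onto $[0,D]$. Let $Z$ be the set of points whose orbit visits these intervals in every finite pattern. For a uniformly random $z$, the successive intervals are independent and uniform, so $Z$ has full measure. It contains the computable point whose itinerary starts with $[D-1,D]$ and then lists all finite patterns.

Since $(wv^{-1},1)\in M$, we can write it as $h_{i_N}\cdots h_{i_1}$. Start $f$ in $Z\times Q$. The sequence $z_t$ does not depend on the controls, and for some $t$,

$$z_t\in I_0,\quad z_{t+1}\in I_{i_1},\quad\ldots,\quad z_{t+N}\in I_{i_N},\quad z_{t+N+1}\in I_0.$$

For every control sequence, (L) gives $y_{t+1}\in\rho(v,1)\Sigma$. Then (I) and Lemma 2 give

$$y_{t+N+1}\in\rho(wv^{-1},1)\,\rho(v,1)\,\kappa^N(\Sigma)\subseteq\rho(w,1)\Sigma.$$

Thus, $l_w=-1$ at that time, and $V_f=-1$ on $Z\times Q$.

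An algorithm for $\mathrm{RS}([-1,1])$ would decide whether $v=w$ in $G$. This is impossible even when one of the two words is fixed to be $1$. ∎

The next corollary applies to any sound method, including adaptive grids, barrier functions, verified neural certificates, and topological arguments.

**Corollary 2.** *Fix the plant $f=f_1$. Consider any algorithm that, given $l_w$, prints a possibly infinite list of boxes and rationals $c$ such that $V_f\ge c$ on the corresponding box. For infinitely many $w$, it never prints $c>-1$, although $V_g=1$ on $\mathcal X_0$ for every model $g$ within distance $1$ of $f$.*

*Proof.* The words for which it prints some $c>-1$ form a recursively enumerable set. By the second claim of Theorem 2, all of them are nontrivial in $G$. If only finitely many nontrivial words were missed, the nontrivial words would be recursively enumerable. The trivial words are too, so the word problem would be decidable. ∎

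**Remark 1.** The obstruction is not a lack of data. If $f_1$ is $L$-Lipschitz in $(x,u)$, then every $L$-Lipschitz model that agrees with it on a $1/(2L)$-net is within distance $1$ of it. One finite set of simulations therefore implies safety in all the safe instances of this plant, yet no algorithm can recognize all of them.

## 7 General Control Sets

Theorems 1 and 2 extend to a classification of control sets. A set is *totally disconnected* if its nonempty connected subsets are single points.

**Theorem 3.** *Let $\mathcal U\subset\mathbb R^m$ be nonempty and compact.*

1. *If $\mathcal U$ is totally disconnected and has computable rational nets, then $\mathrm{RS}(\mathcal U)$ is decidable. Take a $\mu$-net $A$ and a grid that tiles $\mathcal X$ and $\mathcal X_0$, with*
$$(L_f+1)\varepsilon+L_u\mu\le\theta,\qquad L_l\varepsilon<\theta.$$
*An instance that satisfies the promise is robustly safe if and only if $\underline V(s)>0$ for every cell $s\subseteq\mathcal X_0$.*
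2. *If $\mathcal U$ is not totally disconnected, then $\mathrm{RS}(\mathcal U)$ is undecidable, even for a fixed plant with $n=3$ and $\theta=1$.*

*Proof.* See Appendix A. ∎

## 8 Continuous-Time Systems

For a system $\dot x=g(x,u)$, the HJ avoid value function is $V_g(x(0)):=\sup_{u(\cdot)}\inf_{t\ge0}l(x(t))$, where the controls are measurable. Extending the bounds of [1] to this setting is proposed there as future work. The next result shows that no such extension can decide all robust instances.

**Theorem 4.** *There are a locally Lipschitz system $\dot x=F(x)+uB(x)$ with $|u|\le1$ on $\mathbb T^3\times\mathbb R^2$, a compact set $\mathcal X_0$, a number $\theta>0$, and Lipschitz failure functions $\hat l_w$, uniformly computable from $w\in\mathbb F$ and negative outside a fixed compact set, such that the following hold.*

1. *If $w\ne1$ in $G$, then $V_g=1$ on $\mathcal X_0$ for every locally Lipschitz vector field $g(x,u)$ within distance $\theta$ of $F+uB$.*
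2. *If $w=1$ in $G$, then the value of the unperturbed system is $-1$ at some point of $\mathcal X_0$.*

*In particular, no algorithm distinguishes the two cases.*

*Proof.* See Appendix B. ∎

## 9 Conclusion

We determined for which control sets the model-robust instances of the piecewise-affine avoid problem can be decided. For finite control sets, the grid bound of [1] decides all of them at an explicit resolution. Once the control set has a connected subset with more than one point, no algorithm does, even for a fixed three-state plant. For such control sets, a completeness theorem must assume more than stability of the answer, for example disturbance rejection or additional structure in the dynamics. We leave open whether three states are necessary, and what happens for finite control sets when the perturbations must also have small derivatives.

## Appendix A Proof of Theorem 3

(1) A compact totally disconnected metric space has a basis of sets that are both open and closed. The cover of $\mathcal U$ by the open $\mu$-balls about $A$ is therefore refined by a finite partition into such sets. This gives a locally constant map $\alpha:\mathcal U\to A$ with $\|\alpha(u)-u\|<\mu$.

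Let $g$ be the model of Theorem 1 for the control set $A$, and put $g'(x,u):=g(x,\alpha(u))$. Then $g'$ is continuous, and

$$\|g'-f\|\le(L_f+1)\varepsilon+L_u\mu\le\theta,\qquad V_{g'}(x_c(s))\le\underline V(s)+L_l\varepsilon.$$

If the instance is robustly safe, then $\underline V(s)\ge\theta-L_l\varepsilon>0$ for all $s\subseteq\mathcal X_0$. If it is unsafe, soundness gives $\underline V(s)<0$ for some such cell. All quantities in the value iteration are rational, so the test is effective.

(2) Let $E\subseteq\mathcal U$ be connected and have at least two points. Choose a rational affine function $\ell$ with $\ell(E)\supseteq[-1,1]$, and put $f'(x,u):=f_1(x,\operatorname{clip}_1\ell(u))$ for $u\in\mathbb R^m$. Every trajectory of $f'$ is a trajectory of $f_1$, so the instance is unsafe when $w=1$ in $G$.

Now let $w\ne1$ in $G$, and let $g$ be a model within distance $1$ of $f'$ on $\mathcal X\times\mathcal U$. Extend $g-f'$ to $\mathcal X\times\mathbb R^m$ with the same bound by Tietze's theorem, add $f'$, and project onto $\mathcal X$. This extends $g$ and keeps it within distance $1$ of $f'$.

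For $\delta>0$, the open $\delta$-neighborhood of $E$ is connected and hence path-connected. It therefore contains a path $\xi$ along which $\ell$ goes from $0$ to $1$ while staying in $[0,1]$. The path $\sigma\circ\ell\circ\xi$ is admissible and has class $1$. Step 3 of the proof of Theorem 2 now applies, with the input $\xi(\lambda)$ in place of $\lambda$ and a point of $E$ with $\ell=-1$ in place of $-1$.

For each $x\in\mathcal X_0$, we obtain a control sequence with entries within $\delta$ of $\mathcal U$ along which $l_w=1$. As $\delta\to0$, a diagonal subsequence converges entrywise to a sequence in $\mathcal U$. By continuity, $l_w=1$ along its trajectory as well. Hence, the instance is robustly safe. ∎

## Appendix B Proof of Theorem 4

We build a periodically driven system whose return map has the properties used in Theorem 2. We keep the notation of Sections 5 and 6.

*Step 1: Flows.* Define $\rho'$ as in Lemma 1, with each $\mathrm{id}+X_j$ replaced by the time-one flow of $X_j$. Since $\beta=1$ on the square of radius $3$, this flow translates the square of radius $2$ as before. Hence, $\rho'$ fixes the buffers pointwise and has the same action on classes.

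Let $\kappa'$ be the time-one flow of the field $\kappa(y)-y$. It preserves each buffer and is the identity elsewhere, so it commutes with $\rho'$. It also preserves the horizontal axis $H$. Along this flow, three quantities associated with an admissible path decay as $e^{-t}$:

- the distance from an endpoint to its anchor, initially at most $1$;
- the depth $2-\|y-p\|$ in a puncture buffer, initially at most $1$;
- the excess $\|y\|-38$ in the outer buffer, initially at most $2$.

Since $1/e+1/2<1$ and $2/e+1/2<2$, every continuous path within distance $1/2$ of $\rho'(h)\circ\kappa'\circ c$ is admissible with class $h\cdot[c]$ whenever $c$ is admissible.

*Step 2: The system.* The state is $(\tau,z,z',y)\in(\mathbb R/6\mathbb Z)\times(\mathbb R/D\mathbb Z)^2\times\mathbb R^2$. Let $\eta_j(\tau)$ be the tent function of integral $1$ supported on $[j,j+1]$. Let $Y_i(\tau,y)$ be a Lipschitz field, supported in $1\le\tau\le2$, whose flow over that interval is $\rho'(h_i)$. It is obtained by running the required fields $\pm X_j$ in turn, each weighted by a tent function of integral $1$. Define

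$$\dot\tau=1,\qquad \dot z'=\eta_4D\sin2\pi z,\qquad \dot z=\eta_5D\sin2\pi z',$$

$$\dot y=\eta_0(\kappa(y)-y)+\sum_{i=1}^K\psi_i(z)Y_i(\tau,y)+u\,\chi(z)\,(100\eta_3,\ -6\eta_2y_2).$$

Let $\mathcal X_0:=\{\tau=0,\ z\in[D/2,D],\ y\in Q\}$. Consider one period that starts at $\tau=0$ with $y\in Q$. The coordinate $z$ is constant while $y$ moves.

If $z\in J_i$ with $i\ge1$ and $u\equiv0$, then $y$ is mapped to $\rho'(h_i)\kappa'(y)$. If $z\in I_i$, this holds for every control.

If $z\notin J_1\cup\cdots\cup J_K$, then $\chi(z)=1$ and $y$ is still in $Q$ at time $2$. Apply $u=1$ on $[2,3)$, $u=(40\lambda-20-y_1(3))/100$ on $[3,4)$, and $u=0$ otherwise, where $y_1(3)$ is the unperturbed value. These controls lie in $[-1,1]$ and depend continuously on $\lambda\in[0,1]$. They bring $y$ within $40e^{-6}<1/2$ of $\sigma(\lambda)$.

Choose $\theta\le1/2$, so that $\dot\tau\ge1/2$ for every perturbed system. The first return to $\tau=0$ then depends continuously on the initial state and on $\lambda$, and it occurs at time $6+O(\theta)$. By Grönwall's inequality, for small fixed $\theta$, it is within $1/2$ of the unperturbed return. Thus, for every perturbed system, the controls above produce an admissible path of class $1$. Also, on $J_i$ with $i\ge1$, the zero control preserves admissibility and acts on classes by $h_i$.

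*Step 3: Robust safety.* Define $l_w(z,y)$ as in Theorem 2, with $\rho'$ in place of $\rho$ and $H$ in place of $\Sigma$. Replace $C$ by the strip $\mathbb R\times[-1,1]$, which is also convex and contains no puncture. Let $w\ne1$ in $G$. Step 3 of the proof of Theorem 2, applied to the return map, gives a trajectory from each state of $\mathcal X_0$ with $y\in Q$ and $l_w=1$ at every return.

Between returns, such trajectories satisfy $\|y\|\le R-1$ and have speed at most $S$, for integers $R,S$ that do not depend on $w$ or on the perturbation. Let $L_w$ be an integer Lipschitz constant of $l_w$. One can be computed from $w$, because the time-one flow of each $\pm X_j$ is $e^{1/2}$-Lipschitz. Put

$$\hat l_w:=\max\big\{-1,\ \min\{1,\ l_w(z,y)+2SL_w\operatorname{dist}(\tau,6\mathbb Z),\ R-\|y\|\}\big\}.$$

The flows involved are computable, so $\hat l_w$ is computable uniformly in $w$. Every time is within $2\operatorname{dist}(\tau,6\mathbb Z)$ of a visit to $\tau=0$. Hence, $\hat l_w=1$ along the whole trajectory, which proves the first claim.

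*Step 4: Failure.* We first show that, for the unperturbed system, the values of $z$ at successive returns can follow any finite sequence of unit intervals. Take a curve in the lifted $(z,z')$-plane whose $z$-range is a unit interval and whose $z'$-range has length at most $1$. After the shear $z'\mapsto z'+D\sin2\pi z$, its $z'$-range has length at least $2D-1$. Pass to a subcurve whose $z'$-range has length exactly $1$. After the shear $z\mapsto z+D\sin2\pi z'$, its $z$-range has length at least $2D-1\ge D+1$, so it contains a lift of any prescribed unit interval. Pass to a subcurve with exactly that $z$-range, and repeat.

Now let $w=1$ in $G$, and write $(w,1)=h_{i_N}\cdots h_{i_1}$. Choose an initial state in $\mathcal X_0$ with $y=0$ whose next returns have $z$ in $I_{i_1},\ldots,I_{i_N},I_0$. Under every control, $y$ stays in $H$ during the first period. After $N$ more periods, it lies in $\rho'(w,1)(\kappa')^N(H)=\rho'(w,1)H$, while $z\in I_0$ and $\tau=0$. At that time, $\hat l_w=-1$. ∎
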